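# Regularized Least-Squares Regression from a β-mixing Sequence: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Farahmand and Szepesvári on the convergence rate of regularized least-squares regression with exponentially β-mixing data. The proof rests on one exponential moment inequality for independent samples, in which the penalty stays inside the supremum. The inequality has no side conditions, and its bound does not involve the sample size, so it can be applied directly to interleaved subsamples of the data. Its proof needs only the inequalities of Jensen and Hölder and the bound $\cosh x\le e^{x^2/2}$. The resulting risk bound holds for every sample size and regularization coefficient. In the nonparametric case it has one logarithmic factor instead of three. We also show that the explicit sample-size thresholds of the original statement need a correction when mixing is very fast, and we supply it.

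*Keywords:* Regularized Least-Squares Regression, β-mixing, Offset Rademacher Process, Convergence Rate

## 1. Introduction

The aim of this paper is to prove, by elementary means, that regularized least-squares regression keeps its i.i.d. convergence rate, up to a logarithmic factor, when the data are exponentially β-mixing. Such data arise, for example, from stationary geometrically ergodic Markov chains. The result is Theorem 5 of Farahmand and Szepesvári [1].

Their proof starts from a relative deviation inequality for independent data, quoted from Kohler [2] and Györfi et al. [3, Theorem 19.3]. They extend it to mixing data with the independent blocks of Yu [4] and peel the function space according to the penalty. Each layer receives its own block length, and five conditions are verified on each layer. Finally, an exponent governing the block lengths is optimized.

We know of no other published proof of this theorem, although there are many related results. Steinwart and Christmann [5] and Hang and Steinwart [6] treat regularized estimators under other notions of mixing. Ziemann et al. [7] and Brock and Nagler [8] obtain a sharper dependence on mixing under additional assumptions. Closest to our treatment of dependence are Ren and Mojirsheibani [9] and Barrera and Gobet [10], who transfer deviation inequalities from independent to β-mixing samples by coupling. We use the partition into well-separated subsamples found in [10]. This device could replace the blocks in [1], but it leaves the harder part of the proof in place. One would still need an i.i.d. analysis, which is usually built on Kohler's inequality [3, Chapter 21] or on Talagrand's inequality [11, Chapter 7].

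We avoid both inequalities by using the offset symmetrization of Liang et al. [12]. Exponential moments of offset processes were studied by Vijaykumar [13] and Kanade et al. [14]. Carrying a penalty through a ghost-sample argument is an idea found in Huang et al. [15]. Our argument needs neither the contraction steps of [12, 13] nor the concentration inequality of [14].

We now describe the problem. Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a stationary sequence in $\mathcal X\times[-L,L]$, where $\mathcal X$ is a Borel subset of a Polish space. Write $P$ for the law of $Z_1$, $\mu$ for the law of $X_1$, and $m(x)=\mathbb E[Y_1\mid X_1=x]$. The risk of a function $f$ is
$$\mathcal L(m,f)=\int|f-m|^2\,d\mu .$$
Given a class $\mathcal F$ of real functions on $\mathcal X$, a penalty $J^2:\mathcal F\to[0,\infty)$, and $\lambda_n>0$, the estimate is
$$\tilde m_n\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda_nJ^2(f)\Big\},\qquad \hat m_n=T_L\tilde m_n, \tag{1}$$
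where $T_L$ truncates values to $[-L,L]$.

Our contribution is the proof, which turns on two observations. First, an exact identity lets a single symmetrization handle the noise, the quadratic term and the penalty together. Second, the squared empirical distance to $m$ and the penalty can be added to form one squared radius, with respect to which the entropy condition is free of both scale and sample size. One chaining computation therefore serves for all radii, and one subsampling gap serves for the whole class. Every step is proved below.

## 2. Definitions

We write $a\vee b=\max(a,b)$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

### 2.1. Mixing Processes

**Definition 1.** Let $\sigma_l=\sigma(Z_1,\dots,Z_l)$. The β-mixing coefficients of $(Z_i)$ are
$$\beta_k=\sup_{l\ge1}\mathbb E\Big[\sup_{B\in\sigma(Z_{l+k},Z_{l+k+1},\dots)}\big|\mathbb P(B\mid\sigma_l)-\mathbb P(B)\big|\Big].$$

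### 2.2. Interleaved Subsamples

For an integer $k\ge1$, partition $\{1,\dots,n\}$ into its residue classes $I_1,\dots,I_k$ modulo $k$. Their sizes may differ, and some may be empty. The observations in one class are nearly independent, by the following standard fact (cf. [4, 10]).

**Lemma 1.** *Let $i_1<\dots<i_N$ have consecutive gaps at least $k$. For every measurable set $A$,*
$$\mathbb P\{(Z_{i_1},\dots,Z_{i_N})\in A\}\le P^{\otimes N}(A)+N\beta_k .$$

*Proof.* Take $Z'_1,\dots,Z'_N$ i.i.d. with law $P$ and independent of the process. Put $U_j=(Z_{i_1},\dots,Z_{i_j},Z'_{j+1},\dots,Z'_N)$, so that $U_1$ has law $P^{\otimes N}$. For $j\ge2$, let $P_j$ be the conditional law of $Z_{i_j}$ given $\sigma_{i_{j-1}}$. Given this σ-algebra and $Z'_{j+1},\dots,Z'_N$, the events $\{U_j\in A\}$ and $\{U_{j-1}\in A\}$ have probabilities $P_j(B)$ and $P(B)$, for the same section $B$ of $A$. Hence
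$$\mathbb P\{U_j\in A\}-\mathbb P\{U_{j-1}\in A\}\le\mathbb E\sup_B|P_j(B)-P(B)|\le\beta_k .$$
Sum over $j$. □

### 2.3. Function Spaces

For a finite sequence $\underline x=(x_1,\dots,x_N)$ in $\mathcal X$, let $\|f\|_{\underline x}^2=\frac1N\sum_if^2(x_i)$. Let $\mathcal N_2(u,\mathcal G,\underline x)$ be the least number of closed $\|\cdot\|_{\underline x}$-balls of radius $u$ that cover $\mathcal G$. The centers need not lie in $\mathcal G$. With $\mathcal B_R=\{f\in\mathcal F:J^2(f)\le R^2\}$, the entropy condition of [1] reads
$$\log\mathcal N_2(u,\mathcal B_R,\underline x)\le C\,(R/u)^{2\alpha}\qquad\text{for all }u,R>0\text{ and all }\underline x, \tag{2}$$
where $C>0$ and $0\le\alpha<1$. Throughout, we use the constants
$$\kappa=\sum_{j\ge1}2^{-(1-\alpha)j}=\frac1{2^{1-\alpha}-1},\qquad K=2304\,\kappa L^2 .$$
As in [1], we take the minimizer in (1) to exist and the penalized class to be permissible, so that the estimate and the suprema below are measurable.

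## 3. Exponential Moment Inequality

This section concerns independent variables only. Let $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ be a vector of independent uniform signs. Since $\cosh x\le e^{x^2/2}$, every nonempty finite set $W\subset\mathbb R^N$ satisfies
$$\log\mathbb E\max_{w\in W}e^{\langle\epsilon,w\rangle}\le\log|W|+\tfrac12\max_{w\in W}\|w\|^2. \tag{3}$$
The next lemma extends this bound to a penalized infinite family. It uses Dudley's chaining [16], with the links combined by Hölder's inequality as in Buldygin and Kozachenko [17]. The final integral is a continuous form of peeling.

**Lemma 2 (Penalized Chaining).** *For $f\in\mathcal F$, let $v_f\in\mathbb R^N$ and $q_f\in\mathbb R$ satisfy $\|v_f\|^2\le q_f$. Let $D\ge0$. Suppose that for all $u,R>0$, the set $V_R=\{v_f:q_f\le R^2\}$ can be covered by at most $\exp(D(R/u)^{2\alpha})$ Euclidean balls of radius $u$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\exp\big(\langle\epsilon,v_f\rangle-9\kappa q_f\big)\le2e^{2\kappa D}.$$

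*Proof.* Fix $R$ with $V_R\neq\emptyset$. For each $j\ge1$, take such a cover of radius $2^{-j}R$, and let $\pi_jv$ be a center nearest to $v\in V_R$. Put $\pi_0v=0$. Then $\|v-\pi_jv\|\le2^{-j}R$ for all $j\ge0$. The links $\pi_jv-\pi_{j-1}v$ thus have norm at most $3\cdot2^{-j}R$, and they take at most $\exp(2D4^{\alpha j})$ values. Setting $M_j=\max_{v\in V_R}\langle\epsilon,\pi_jv-\pi_{j-1}v\rangle$, we get $\langle\epsilon,v\rangle\le\sum_{j\ge1}M_j$, where the series converges uniformly in $\epsilon$.

The weights $p_j=2^{-(1+\alpha)j}$ sum to at most one. Hölder's inequality and (3) give
$$\log\mathbb E\sup_{v\in V_R}e^{\langle\epsilon,v\rangle}\le\sum_{j\ge1}p_j\log\mathbb E\,e^{M_j/p_j}\le\sum_{j\ge1}\Big(2D4^{\alpha j}p_j+\frac{9R^24^{-j}}{2p_j}\Big)=2\kappa D+\frac92\kappa R^2 .$$
Now write $e^{-9\kappa q_f}=\int_{q_f}^\infty9\kappa e^{-9\kappa t}\,dt$, and read a supremum over the empty set as zero. Then
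$$\mathbb E\sup_fe^{\langle\epsilon,v_f\rangle-9\kappa q_f}\le\int_0^\infty9\kappa e^{-9\kappa t}\,\mathbb E\sup_{v\in V_{\sqrt t}}e^{\langle\epsilon,v\rangle}\,dt\le e^{2\kappa D}\int_0^\infty9\kappa e^{-9\kappa t/2}\,dt=2e^{2\kappa D}.\qquad\square$$

Fix $\lambda>0$. For $z=(x,y)$, define the excess loss and the penalized deviation by
$$g_f(z)=|T_Lf(x)-y|^2-|m(x)-y|^2,$$
$$S(z_1,\dots,z_N)=\sup_{f\in\mathcal F}\sum_{i=1}^N\big[\mathcal L(m,T_Lf)-2g_f(z_i)-2\lambda J^2(f)\big].$$
For the empty sequence, $S=0$.

**Theorem 3 (Exponential Moment Inequality).** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $P$, with $|Y_i|\le L$, and assume (2). For every $N\ge1$ and $\lambda>0$,*
$$\mathbb E\exp\big(S(Z_1,\dots,Z_N)/K\big)\le2\exp\big(2\kappa C\lambda^{-\alpha}\big).$$

*Proof.* Put $d_f=T_Lf-m$ and $h_f(z)=4g_f(z)-d_f^2(x)$. Since $m$ is the regression function, $\mathbb E\,g_f(Z_1)=\mathbb E\,d_f^2(X_1)=\mathcal L(m,T_Lf)$. For $Z'=(X',Y')$ with law $P$, this gives the identity
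$$2\big[\mathcal L(m,T_Lf)-2g_f(z)\big]=\mathbb E\big[h_f(Z')-h_f(z)-d_f^2(X')-d_f^2(x)\big]. \tag{4}$$

Let $Z'_1,\dots,Z'_N$ be an independent copy of the sample, and let $\underline x=(X_1,\dots,X_N,X'_1,\dots,X'_N)$. Define
$$v_f=\frac1{2K}\big(h_f(Z'_i)-h_f(Z_i)\big)_{i=1}^N,\qquad q_f=b^2\big(\|d_f\|_{\underline x}^2+2\lambda J^2(f)\big),\qquad b=\frac{16L\sqrt N}K .$$
The constant $K$ was chosen so that $9\kappa b^2=N/K$. Summing (4) over $z=Z_1,\dots,Z_N$ therefore gives
$$\frac SK=\sup_f\mathbb E\Big[\sum_{i=1}^N(v_f)_i-9\kappa q_f\,\Big|\,Z_1,\dots,Z_N\Big].$$
Exchanging $Z_i$ and $Z'_i$ preserves the joint law of the samples, leaves every $q_f$ unchanged, and reverses the sign of $(v_f)_i$. By Jensen's inequality and this symmetry,
$$\mathbb E\,e^{S/K}\le\mathbb E\sup_f\exp\Big(\sum_i(v_f)_i-9\kappa q_f\Big)=\mathbb E\sup_f\exp\big(\langle\epsilon,v_f\rangle-9\kappa q_f\big), \tag{5}$$
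where $\epsilon$ is independent of both samples.

We now condition on both samples and check the hypotheses of Lemma 2. Almost surely, $|y|\le L$ and $|m(x)|\le L$ at all $2N$ points. As a function of $t=T_Lf(x)\in[-L,L]$, the value $h_f(z)$ vanishes at $t=m(x)$. Its derivative is $6t-8y+2m(x)$, which is at most $16L$ in absolute value. Using $(a+a')^2\le2a^2+2a'^2$, we obtain, for any functions $f,f'$ on $\mathcal X$,
$$\|v_f\|\le b\,\|d_f\|_{\underline x},\qquad\|v_f-v_{f'}\|\le b\,\|f-f'\|_{\underline x}.$$
The first inequality gives $\|v_f\|^2\le q_f$. If $q_f\le R^2$, then $f\in\mathcal B_{R/(b\sqrt\lambda)}$. By the second inequality, a $(u/b)$-cover of this ball yields a $u$-cover of $V_R$. By (2), we can choose it with logarithmic size at most
$$C\Big(\frac{R/(b\sqrt\lambda)}{u/b}\Big)^{2\alpha}=C\lambda^{-\alpha}(R/u)^{2\alpha}.$$
Apply Lemma 2 with $D=C\lambda^{-\alpha}$ to the right-hand side of (5). □

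## 4. Analysis of Regularized Least-Squares Estimates

We return to dependent data, under the four assumptions of [1].

**Assumption A1 (Exponential Mixing)** The sequence $(Z_i)$ is stationary, and $\beta_k\le\bar\beta_0e^{-\bar\beta_1k}$ for some $\bar\beta_0\ge0$ and $\bar\beta_1>0$.

**Assumption A2 (Capacity)** Condition (2) holds.

**Assumption A3 (Boundedness)** $|Y_1|\le L$ almost surely, where $0<L<\infty$.

**Assumption A4 (Realizability)** $m\in\mathcal F$.

**Theorem 4.** *Assume A1–A4 and let $0<\delta<1$. Put*
$$c_2=4\vee2\bar\beta_0,\qquad\ell=\frac{\log(n\vee c_2/\delta)}{\bar\beta_1},\qquad k=\lceil2\ell\rceil .$$
*For every $n\ge1$ and $\lambda_n>0$, with probability at least $1-\delta$,*
$$\mathcal L(m,\hat m_n)\le2\lambda_nJ^2(m)+\frac{Kk}n\Big(2\kappa C\lambda_n^{-\alpha}+\log\frac{4k}\delta\Big). \tag{6}$$
*If $J^2(m)>0$ and $\lambda_n=[nJ^2(m)]^{-\frac1{1+\alpha}}$, then on the same event*
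$$\mathcal L(m,\hat m_n)\le c_1\,[J^2(m)]^{\frac\alpha{1+\alpha}}\,n^{-\frac1{1+\alpha}}\Big[\frac{\log(n\vee c_2/\delta)}{\bar\beta_1}\Big]^3 \tag{7}$$
*in each of the following cases.*

*(a) The level $\delta$ is fixed and $n$ is sufficiently large. Here $c_1=1$.*

*(b) The level $\delta$ is arbitrary, $n\ge\exp(\bar\beta_1)$ and, if $\alpha>0$, also $n\ge1/J^2(m)$. Here $c_1=c_*\,(1\vee\bar\beta_1^2/\log n)$, where $c_*=2+3K(2\kappa C+3)$.*

Case (a) is the main assertion of [1, Theorem 5]. Case (b) gives the explicit sample sizes. Those stated in [1] are $n\ge c_3\exp(\bar\beta_1)$ and, if $\alpha>0$, also
$$n\ge1/J^2(m)\qquad\text{and}\qquad(c_4\ell)^{\frac{4+5\alpha}\alpha}\le nJ^2(m). \tag{8}$$
For $\bar\beta_1\le1$, case (b) recovers them with $c_1=c_*$ and $c_3=1$, and the second condition in (8) is not needed. For $\bar\beta_1>1$, it recovers them with $c_1=c_*\bar\beta_1$. Alternatively, $c_1=c_*$ suffices once $n\ge\exp(\bar\beta_1^2)$.

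Some such adjustment is unavoidable: Appendix A shows that the thresholds as printed fail if all constants are independent of $\bar\beta_1$. Also, $c_*$ depends on $C$ and $\alpha$ as well as on $L$. This dependence is implicit in [1], where it enters through the entropy integral in the proof of Proposition 6.

*Proof.* We first bound the risk by deviations on the subsamples, then bound those deviations, and finally substitute $\lambda_n$.

**Step 1.** Take $\lambda=\lambda_n$ in the definition of $S$. Truncation does not increase the squared error at any observation. Comparing $\tilde m_n$ with $m$ in (1) therefore gives
$$\frac1n\sum_{i=1}^ng_{\tilde m_n}(Z_i)+\lambda_nJ^2(\tilde m_n)\le\lambda_nJ^2(m).$$
Let $S_j=S((Z_i)_{i\in I_j})$, where $I_1,\dots,I_k$ are the residue classes of Section 2.2. Choose $f=\tilde m_n$ in each $S_j$ and add. Together with the last display, this yields
$$\mathcal L(m,\hat m_n)\le2\lambda_nJ^2(m)+\frac1n\sum_{j=1}^kS_j. \tag{9}$$

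**Step 2.** Let $t=K\big(2\kappa C\lambda_n^{-\alpha}+\log(4k/\delta)\big)$. By Theorem 3 and Markov's inequality, an i.i.d. sample of any length has $S>t$ with probability at most $\delta/(2k)$. Lemma 1 and a union bound give
$$\mathbb P\Big\{\max_jS_j>t\Big\}\le\sum_{j=1}^k\Big(\frac\delta{2k}+|I_j|\beta_k\Big)=\frac\delta2+n\beta_k .$$
Since $k\ge2\ell$,
$$n\beta_k\le\frac{n\bar\beta_0}{(n\vee c_2/\delta)^2}\le\frac{\bar\beta_0\delta}{c_2}\le\frac\delta2 .$$
With (9), this proves (6).

**Step 3.** Let $\rho_n=[J^2(m)]^{\frac\alpha{1+\alpha}}n^{-\frac1{1+\alpha}}$. For the stated $\lambda_n$, we have $\lambda_nJ^2(m)=\lambda_n^{-\alpha}/n=\rho_n$. In both cases $1/n\le\rho_n$ and $\ell\ge1$, so $k\le3\ell$ and $\log k\le k-1\le2\ell$. Thus (6) implies
$$\mathcal L(m,\hat m_n)\le\rho_n\Big[2+3K\ell\Big(2\kappa C+2\ell+\log\frac4\delta\Big)\Big].$$
For fixed $\delta$, the bracket is quadratic in $\ell$, and $\ell\to\infty$ with $n$. It is therefore eventually at most $\ell^3$, which proves (a). For (b), use $\log(4/\delta)\le\bar\beta_1\ell\le(\bar\beta_1^2/\log n)\,\ell^2$. Since $\ell\ge1$, the bracket is then at most $c_*(1\vee\bar\beta_1^2/\log n)\,\ell^3$. □

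## 5. Conclusions

The convergence rate of [1] follows from one symmetrization, one chaining computation, and a union bound over residue classes. No relative deviation inequality or layer-dependent block length is needed. For $\alpha>0$ and fixed $\delta$, bound (6) gives the rate $n^{-1/(1+\alpha)}\log n$ for the same estimate.

Exponential mixing entered only through the choice of $k$. For any stationary sequence satisfying A2–A4 and any $k\ge1$, Steps 1 and 2 give (6) with probability at least $1-\delta/2-n\beta_k$. The argument does not decide whether the remaining logarithm is necessary under A1–A4.

## Appendix A. On the Explicit Sample Sizes

This appendix is not used in the proof of Theorem 4. It explains the form of the constant in case (b).

**Proposition 5.** *Let $L=C=\bar\beta_0=1$, and fix any $0\le\alpha<1$ and $c_1,c_2,c_3,c_4>0$. There exist $n$, $\delta$, $\bar\beta_1$ and a problem satisfying A1–A4 such that $n\ge c_3\exp(\bar\beta_1)$, condition (8) holds if $\alpha>0$, and yet (7) fails with probability greater than $\delta$.*

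*Proof.* Choose $t\ge1$ with $t>8c_1t^{\alpha/(1+\alpha)}$ and, if $\alpha>0$, with $t\ge(2c_4)^{(4+5\alpha)/\alpha}$. Define $\delta$ by $2\delta=\mathbb P\{G>\sqrt t/2\}$, where $G$ is standard normal. For $n>t\vee c_3$, put $a=\sqrt{t/n}$ and $\bar\beta_1=\log(n/c_3)$.

Let $\mathcal X$ be a single point and let the $Y_i$ be independent uniform signs, so that $m=0$. Take $\mathcal F=\{0,a\}$ and $J\equiv a$. Assumptions A1, A3 and A4 are immediate. For A2, one ball covers $\mathcal B_R$ unless $u<a\le R$. In that case two balls suffice, and $\log2\le(R/u)^{2\alpha}$.

As $n\to\infty$ we have $\ell\to1$, so eventually $\ell\le2$. Since $nJ^2(m)=t$, all the sample-size conditions then hold. The right-hand side of (7) is at most $8c_1t^{\alpha/(1+\alpha)}/n$, which is less than $a^2$. However, the estimate equals $a$, and so has risk $a^2$, whenever $n^{-1/2}\sum_iY_i>\sqrt t/2$. By the central limit theorem, the probability of this event tends to $2\delta$. □

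In [1], the discrepancy arises after equation (21). A confidence term that does not involve $\bar\beta_1$ is absorbed there into a term that decreases with $\bar\beta_1$. This does not affect the assertion for fixed $\delta$ and sufficiently large $n$.

The dependence on $C$ in case (b) is also necessary. Let the $X_i$ be independent and uniform on $2n$ points, and let $Y_i=0$. Take $\mathcal F$ to be all $\{0,1\}$-valued functions, with $J^2(f)=1-\int f\,d\mu$. Then A1–A4 hold with $L=\bar\beta_1=1$, $\alpha=0$ and $C=2n\log2$. The estimate equals one at every unobserved point, so its risk is at least $1/2$ for every $n$.
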